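# Nearly as Good as No Self-joins: Near-Optimal Error for Multiple Bounded-Arity Relational Queries under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dong, Sun and Yi showed how to answer $d$ select-join-aggregate queries with nonnegative weights under user-level $(\varepsilon,\delta)$-differential privacy, with error $\tilde O(\sqrt d\cdot \mathrm{DS})$, where $\mathrm{DS}$ is the largest contribution of a user. Self-joins, however, make their bound larger by a factor of about $\kappa=(\log(1/\delta)+\log\log \mathrm{DS})/\varepsilon$. We show that for $\varepsilon\le1$ this factor can be reduced to $O(\log\kappa)$, provided each join result references a constant number of users. This holds for every fixed join. The error is then $O(\log\kappa)$ times their bound for self-join-free queries, whose leading term is optimal when $d\ge4\ln(1/\delta)$ and $\delta\le\min(\varepsilon^2,e^{-16})$. The main tool is a vector-valued truncation whose sensitivity grows only logarithmically with the number of users that must be deleted. It is defined by a convex program whose size is polynomial in the data but exponential in $d$.

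**KEYWORDS:** Differential privacy; SJA query; Self-joins; Lipschitz extension

## 1 INTRODUCTION

A group-by query returns a vector, and a private mechanism should pay only for what one user contributes to that vector. Dong, Sun and Yi [5] made this precise for $d$ select-join-aggregate (SJA) queries under user-level differential privacy (DP). Their benchmark is the *downward sensitivity* $\mathrm{DS}$, the largest $\ell_2$ norm of the contribution of any user in the instance. Their error is $\sqrt d\cdot\mathrm{DS}$ up to factors that depend on the privacy parameters or are logarithmic. This paper asks how far those factors can be reduced.

### 1.1 The Cost of Self-joins

Throughout, $\varepsilon\le1$. In this section the failure probability is a constant. Without self-joins, [5] achieves $\ell_2$ error

$$O\left(\frac{\mathrm{DS}}{\varepsilon}\left(\sqrt{d\log(1/\delta)}+\log\log\mathrm{DS}\right)\right).\tag{1}$$

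With self-joins the bound becomes

$$O\left(\kappa\cdot\frac{\mathrm{DS}}{\varepsilon}\sqrt{d\log(1/\delta)}\right),\qquad\text{where }\ \kappa=\frac{\log(1/\delta)+\log\log\mathrm{DS}}{\varepsilon}.\tag{2}$$

Self-joins arise as soon as a join result references two users, such as a customer and a supplier. So (2) is the relevant bound for much of TPC-H and for all graph pattern queries under node-DP. To our knowledge, no published mechanism improves it while keeping the $\sqrt d$ dependence, even for two users per result.

The factor $\kappa$ comes from two challenges.

**Challenge 1: Instances with excessive contributions.** A private test cannot certify that all contributions are below a threshold $r$. It can only certify that this becomes true after deleting $K\approx\kappa$ users. The truncated answer must therefore be stable on all instances within $K$ deletions of a bounded one.

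**Challenge 2: Values are stable, solutions are not.** For one query, the truncated answer is the optimal *value* of a linear program, and it has sensitivity $r$ [4, 8]. For several queries, [5] reads the answer from an optimal *solution*. Neighboring instances may then delete different users, and the resulting sensitivity bound is $O(Kr)$.

### 1.2 Our Results

The *arity* $k$ of a set of queries is the largest number of users that one join result can reference. It depends only on the queries. It is 2 for joins of customers with suppliers and 3 for triangle counting.

Our main construction is a truncation that overcomes both challenges (Theorem 5.7). It returns the exact answer when $\mathrm{DS}\le r$. On instances within $K$ deletions of that condition, its sensitivity is

$$O\left(k^5\, r\log(2K)\right).$$

This bound does not depend on $d$, on the number of users, or on the size of the excessive contributions. The resulting mechanism (Theorem 6.1) has error

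$$O\left(k^5\log(k\kappa)\cdot\frac{\mathrm{DS}}{\varepsilon}\left(\sqrt{d\log(1/\delta)}+k\log\log\mathrm{DS}\right)\right).\tag{3}$$

For constant $k$, the overhead of self-joins thus drops from $\kappa$ to $O(\log\kappa)$. In particular, the exponent of $1/\varepsilon$ drops from 2 to 1, and the exponent of $\log(1/\delta)$ from $3/2$ to $1/2$. As in [5], no prior bound on the contributions is needed.

Little room remains. For $d\ge4\ln(1/\delta)$ and $\delta\le\min(\varepsilon^2,e^{-16})$, error $\Omega(\mathrm{DS}\sqrt{d\log(1/\delta)}/\varepsilon)$ is necessary even without self-joins (Theorem 4.1, which is known in substance). In this range and for constant $k$, (3) is optimal up to the factor $\log\kappa$ and the additive $\log\log\mathrm{DS}$ term.

The result has two limitations. First, (3) improves on (2) only when $\kappa$ is large compared with a polynomial in $k$. Second, our convex program has $(\log 2K)^{O(d)}$ variables per user, whereas the algorithm of [5] is polynomial in $d$. We determine which error is achievable, and do not offer a practical system.

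## 2 RELATED WORK

User-level DP with foreign keys was formulated in [10]. For a single query, truncation by linear programming goes back to node-private graph analysis [3, 8], and R2T [4] chooses the threshold privately. The multi-query mechanism of [5] is our starting point. DP-S4S [13] makes it more scalable through sampling and Rényi DP.

A truncation with low sensitivity is a *Lipschitz extension*. Raskhodnikova and Smith [14] began the study of vector-valued extensions for node-DP, using a strongly convex program for the degree list. Aden-Ali et al. [1] recently gave a constant-stretch extension for sums of unit vectors on the edges of a graph, and left hypergraphs open. Their sensitivity is proportional to the degree bound. For a group-by count, the degree is the $\ell_1$ norm of a user's contribution, which can be $\sqrt d$ times its $\ell_2$ norm.

The overhead $\log(1/\delta)/\varepsilon$ also appears in black-box private evaluation [9]. Linder et al. [11] removed it for real-valued functions. For vector-valued functions, Afzali et al. [2] bound the error by the effect of $\tilde O(d^{2.5}\log(1/\delta)/\varepsilon)$ deletions.

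We borrow three ideas. Recovering a vector from optimal values in random directions is the idea behind the Steiner point [12]. The comparison argument in Lemma 5.5 is a discrete form of hole filling from elliptic regularity [16]. The outer layer of our mechanism follows [5, 7].

## 3 PRELIMINARIES

We write $\|\cdot\|$ for the $\ell_2$ norm and $a_+$ for $\max(a,0)$. Logarithms are base 2 unless written $\ln$. All constants hidden by $O(\cdot)$ are absolute.

### 3.1 SJA Queries

We work in the model of [5], and need only the following description. An instance $\mathbf I$ has a finite set $U$ of users. The $d$ queries together produce a finite set of join results. Each result $e$ references at most $k$ users, and we write $u\in e$ if it references $u$. It also has a weight vector $w_e\in\mathbb N^d$, whose $c$-th entry $w_{ec}$ is its contribution to query $c$. The answer and the downward sensitivity are

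$$\mathbf Q(\mathbf I)=\sum_e w_e,\qquad \mathrm{DS}(\mathbf I)=\max_{u\in U}\Big\|\sum_{e\ni u}w_e\Big\|.$$

Deleting a user removes exactly the results that reference that user. Two instances are *neighbors* if one arises from the other in this way. In error bounds, $\mathrm{DS}$ stands for $\max(4,\mathrm{DS}(\mathbf I))$.

Let $\Delta(\mathbf I,r)$ be the least number of users whose deletion leaves downward sensitivity at most $r$. Deleting a user never increases $\Delta$. The relaxation of $\Delta$ used in [5] is the convex program

$$\bar\Delta(\mathbf I,r)=\min\Big\{\sum_u b_u\ :\ b\in[0,1]^U,\ \ \Big\|\sum_{e\ni u}\big(1-\textstyle\sum_{v\in e}b_v\big)_+\,w_e\Big\|\le r\ \text{ for all }u\Big\}.$$

**Lemma 3.1.** *The value $\bar\Delta(\mathbf I,r)$ is zero if $\mathrm{DS}(\mathbf I)\le r$, and it differs by at most 1 between neighbors. Moreover, $\Delta(\mathbf I,2r)\le 2k\bar\Delta(\mathbf I,r)$.*

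*Proof.* The first sentence is [5, Lemmas 5.7 and 5.8]. For the second, take an optimal $b$ and delete the users with $b_u>1/(2k)$. Every surviving result has $1-\sum_{v\in e}b_v\ge1/2$. □

### 3.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf I)\in O]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in O]+\delta$ for all neighbors $\mathbf I,\mathbf I'$ and all events $O$. We use composition, group privacy and the Laplace mechanism [6], together with the following two facts.

**Lemma 3.2 (Gaussian mechanism [6]).** *Let $\varepsilon,\delta\in(0,1)$ and $\|y-y'\|\le G$. If $\sigma\ge2G\sqrt{\ln(2/\delta)}/\varepsilon$, then the distributions $\mathcal N(y,\sigma^2I_d)$ and $\mathcal N(y',\sigma^2I_d)$ satisfy the $(\varepsilon,\delta)$-DP inequality.*

**Lemma 3.3 (Sparse vector technique, see [5, Lemma 3.8]).** *Given a threshold $T$ and queries $f_1,f_2,\dots$ of sensitivity 1, the algorithm SVT is $(\varepsilon,0)$-DP. If $f_j\ge T+\frac6\varepsilon\ln\frac2\beta$, then with probability at least $1-\beta$ it returns an $i\le j$ with $f_i\ge T-\frac6\varepsilon\ln\frac{2j}\beta$.*

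## 4 THE LOWER BOUND WITHOUT SELF-JOINS

We first fix the target. The following rate is due to Steinke and Ullman [15]. We include a short proof of the form that we need.

**Theorem 4.1.** *Let $\varepsilon\le1$, $0<\delta\le\min(\varepsilon^2,e^{-16})$ and $d\ge4\ln(1/\delta)$. Consider a self-join-free count with $d$ groups. If an $(\varepsilon,\delta)$-DP mechanism has error at most $\alpha$ with probability at least $2/3$ on every instance with $\mathrm{DS}(\mathbf I)=\sqrt d$, then*

$$\alpha\ge\sqrt d\cdot\frac{\sqrt{d\ln(1/\delta)}}{32\,\varepsilon}.$$

*Proof.* Put $\Lambda=\ln(1/\delta)$ and $m=\lfloor\Lambda/(8\varepsilon)\rfloor\ge\Lambda/(16\varepsilon)$. A user of *type* $a\in\{0,1\}^d$ contributes $a$. Let $\mathbf I$ contain the users $(a,1),\dots,(a,N_a)$ of each type $a$, where the $N_a$ are independent and uniform in $\{m+1,\dots,m+T\}$.

Draw $b\in\{\pm1\}^d$ uniformly. Form $\mathbf I'$ by raising the count of type $(\mathbf 1-b)/2$ by $m$ and lowering the count of type $(\mathbf 1+b)/2$ by $m$. Then $\mathbf Q(\mathbf I')=\mathbf Q(\mathbf I)-mb$.

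Consider the event that the output $y$ satisfies $\|y-\mathbf Q(\mathbf I)\|\le\alpha$ and $\langle b,y-\mathbf Q(\mathbf I)\rangle\ge0$. On input $\mathbf I$ it has probability at least $1/3$, by the symmetry of $b$. By group privacy, on input $\mathbf I'$ it has probability at least

$$e^{-2m\varepsilon}/3-2m\delta\ \ge\ \delta^{1/4}/3-\Lambda\delta^{1/2}/4\ \ge\ \delta^{1/2}.$$

On this event, the error $\xi=y-\mathbf Q(\mathbf I')$ satisfies $\|\xi\|\le\alpha+m\sqrt d$ and $\langle b,\xi\rangle\ge md$.

The pair $(\mathbf I',b)$ is within total variation distance $2m/T$ of the independent pair $(\mathbf I,b)$. Hoeffding's inequality therefore gives

$$\delta^{1/2}\le\exp\left(-\frac{m^2d^2}{2(\alpha+m\sqrt d)^2}\right)+\frac{2m}T.$$

Letting $T\to\infty$ yields $\alpha\ge md/\sqrt\Lambda-m\sqrt d\ge md/(2\sqrt\Lambda)$. □

## 5 TRUNCATION WITH SELF-JOINS

We now construct the truncation $\widehat{\mathbf Q}_{r,K}$ for a threshold $r>0$ and an integer $K\ge1$. This section allows arbitrary nonnegative real weights. We divide them by $r$ and multiply the result by $r$, so we may assume $r=1$.

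### 5.1 From Solutions to Values

We begin with the intuition. Let $s$ be a random vector with $\mathbb E[ss^\top]=I_d$. If $V(s)$ were a low-sensitivity truncation of the scalar query $\langle s,\mathbf Q\rangle$, then $\mathbb E[s\,V(s)]$ would be a low-sensitivity truncation of $\mathbf Q$. Since $V(s)$ could be an optimal value, this would resolve Challenge 2.

The difficulty is that a user's contribution to $\langle s,\mathbf Q\rangle$ is small only through cancellation. An optimizer that sees $s$ might delete users in a pattern that undoes the cancellation. We therefore optimize over all values of $s$ in one program, and charge the solution for reacting to changes in $s$. A suitable charge makes this program convex.

The joint program controls only an average over $s$, and we need weighted averages. To obtain them, we read out the answer with a second random vector $t$. It is correlated with $s$, but it changes only at places far from those where $s$ changes. At those places the optimal solution is almost constant, so it remains almost optimal after reweighting by a function of $t$.

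### 5.2 A Convex Program

Set

$$M=16k,\qquad J=\lceil\log_4(9K)\rceil,\qquad \lambda=C_1k^3J,$$

where $C_1$ is a sufficiently large absolute constant.

**Soft deletion.** A vector $x\in[0,M]^U$ records how strongly each user is deleted. Fix a piecewise polynomial $C^3$ function $\phi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,3]$ and 0 on $[4,\infty)$. Let $\zeta(y)=2y/M-y^2/M^2$, which increases concavely from 0 to 1 on $[0,M]$. Define

$$z_e(x)=\prod_{u\in e}\phi(x_u),\qquad \mathbf Q(x)=\sum_e z_e(x)\,w_e,$$

$$\ell_e(x)=\Big(1-\sum_{u\in e}\zeta(x_u)\Big)_+^2,\qquad \mathbf S_u(x)=\sum_{e\ni u}\ell_e(x)\,w_e.$$

Each entry $S_{uc}$ of $\mathbf S_u$ is nonnegative, convex and nonincreasing in $x$. Hence

$$X=\{x\in[0,M]^U:\ \|\mathbf S_u(x)\|\le1\text{ for all }u\}$$

is compact and convex. It is nonempty because it contains $(M,\dots,M)$.

Call $e$ *live* at $x$ if $x_u<4$ for all $u\in e$. If $e$ is not live, then $z_e$ and its first three derivatives vanish at $x$. If $e$ is live, then $\sum_{u\in e}\zeta(x_u)\le1/2$, and so $\ell_e\ge1/4$.

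Dots will denote derivatives along a line $x+\tau a$, and we write $|a|_e^2=\sum_{u\in e}a_u^2$. A live result has $\ddot\ell_e\ge2|a|_e^2/M^2$. Therefore

$$\sum_{e\ni u\text{ live}}w_{ec}\le4S_{uc},\qquad \sum_{e\ni u\text{ live}}w_{ec}\,|a|_e^2\le M^2\ddot S_{uc}.\tag{4}$$

**Two random vectors.** Let $\omega$ be uniform on the grid $\Omega=\{1,\dots,3J\}^d$. All expectations in this section are over $\omega$. Define $s_c=s(\omega_c)$ and $t_c=t(\omega_c)$ by the following table.

| | $1\le i\le J$ | $J<i\le2J$ | $2J<i\le3J$ |
|---|---|---|---|
| $s(i)$ | $2$ | $-1$ | $-1$ |
| $t(i)$ | $1$ | $1$ | $-2$ |

Both vectors have mean zero, and

$$\mathbb E[ss^\top]=\mathbb E[tt^\top]=2I_d,\qquad \mathbb E[ts^\top]=I_d.$$

A *direction* is a pair $\nu=(c,\pm)$. The point $\omega^\nu$ is obtained by moving $\omega_c$ by $\pm1$. If this would leave the grid, we set $\omega^\nu=\omega$. Whenever $\nu$ and $c$ occur together, $c$ is the coordinate of $\nu$.

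**The penalty.** For $S\ge0$ and $p\in\mathbb R$, let

$$n(p,S)=\tfrac14\big((S+p)_+^2+(S-p)_+^2\big).$$

This function is convex and $C^1$, and it satisfies

$$\tfrac12S^2=n(0,S)\le n\le\tfrac12(S^2+p^2),\qquad n\ge\tfrac14p^2,\qquad \partial_Sn\ge\tfrac12(S+|p|),\qquad|\partial_pn|\le|p|.\tag{5}$$

Let $\Theta$ be the convex $C^1$ function given by $\Theta(y)=(y-1)_+^2$ for $y\le3/2$ and $\Theta(y)=y-5/4$ for $y\ge3/2$. For $x\in X$ and a family $p=(p^\nu)_\nu$ of vectors in $\mathbb R^U$, put

$$P(x,p)=48\|x\|^2+\sum_\nu\|p^\nu\|^2+\sum_{u}\Theta\Big(x_u+\sum_{\nu}n\big(p_u^\nu,S_{uc}(x)\big)\Big).$$

At $p=0$, the argument of $\Theta$ is $x_u+\|\mathbf S_u(x)\|^2$. Since $0\le\Theta'\le1$, (5) gives two properties.

* **(P1)** Changing one $p^\nu$ from $0$ to $q$ increases $P$ by an amount between $0$ and $\frac32\|q\|^2$.
* **(P2)** $\|\nabla_{p^\nu}P\|\le3\|p^\nu\|$.

**The program.** A *field* is a map $x:\Omega\to X$. Its differences are $p^\nu(\omega)=x(\omega^\nu)-x(\omega)$. Write $P_x(\omega)=P(x(\omega),p(\omega))$ and

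$$h_x(\omega)=\lambda P_x(\omega)-\langle s(\omega),\mathbf Q(x(\omega))\rangle.$$

A *weighting* is a function $\rho:\Omega\to[1,\infty)$ such that $|\rho(\omega^\nu)-\rho(\omega)|\le\vartheta_c$ for all $\omega$ and $\nu$, for some vector $\vartheta$ with $\|\vartheta\|\le1$. Define

$$F_\rho(x)=\mathbb E[\rho\,h_x],\qquad V_\rho(\mathbf I)=\min_xF_\rho(x).$$

Let $x^*$ minimize $F_1$, the objective for $\rho\equiv1$. Lemma 5.1 will show that $x^*$ is unique. The truncated answer is

$$\widehat{\mathbf Q}_{1,K}(\mathbf I)=-\mathbb E\big[t\,h_{x^*}\big].\tag{9}$$

### 5.3 Convexity

Consider a segment of fields $x+\tau a$, and write $q^\nu(\omega)=a(\omega^\nu)-a(\omega)$. Every function above is $C^1$ and piecewise polynomial in $\tau$. Statements about second derivatives will exclude the finitely many breakpoints. We write $DF(x)[a]$ for the derivative at $\tau=0$.

**Lemma 5.1.** *Along any segment of fields, and for any weighting $\rho$,*

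$$\|\ddot{\mathbf Q}\|\le\lambda\|a\|^2\ \text{ at every }\omega,\qquad \ddot F_\rho\ge\lambda\,\mathbb E\Big[48\|a\|^2+\sum_\nu\|q^\nu\|^2\Big].$$

*Consequently, if $x$ and $x+a$ are fields, then*

$$F_\rho(x+a)\ge F_\rho(x)+DF_\rho(x)[a]+24\lambda\,\mathbb E\|a\|^2+\frac\lambda2\,\mathbb E\sum_\nu\|q^\nu\|^2.\tag{10}$$

*Proof.* Let $x$ denote the current field on the segment.

*Step 1: Curvature of the penalty.* Let $W_\nu(\omega)$ be the set of users with $\max(x_u(\omega),x_u(\omega^\nu))>3$. For $u\in W_\nu(\omega)$, the argument of $\Theta$ is at least

$$x_u+(p^\nu_u)^2/4\ \ge\ x_u+|p^\nu_u|-1\ >\ 2,$$

so $\Theta$ is locally affine with slope 1. The function $n$ is convex, $p^\nu_u$ is affine in $\tau$, and $\ddot S_{uc}\ge0$. Hence the second derivative of $n(p^\nu_u,S_{uc})$ is at least $\partial_Sn\cdot\ddot S_{uc}\ge0$. All remaining $\Theta$-terms are convex in $\tau$. By (5),

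$$\ddot P_x\ge96\|a\|^2+\sum_\nu\Gamma_\nu,\qquad\text{where }\ \Gamma_\nu=2\|q^\nu\|^2+\frac12\sum_{u\in W_\nu}\big(S_{uc}+|p^\nu_u|\big)\ddot S_{uc}\ge0.\tag{11}$$

*Step 2: Curvature of the answer at one point.* The partial derivatives of $z_e$ of order at most three are $O(1)$. So $|\ddot z_e|=O(k)|a|_e^2$ if $e$ is live, and $\ddot z_e=0$ otherwise. By (4) and the constraint $\|\mathbf S_u\|\le1$,

$$\|\ddot{\mathbf Q}\|\le O(k)\sum_ua_u^2\,\Big\|\sum_{e\ni u\text{ live}}w_e\Big\|=O(k)\|a\|^2.\tag{12}$$

This proves the first claim.

*Step 3: Curvature at adjacent points.* Fix $\omega$ and $\omega'=\omega^{(c,+)}\ne\omega$. In this step, $x,a$ are the values at $\omega$ and $x',a'$ are the values at $\omega'$. Put $p=x'-x$, $q=a'-a$ and $W=W_{(c,+)}(\omega)=W_{(c,-)}(\omega')$. Let $H$ be the Hessian of $z_e$.

Suppose $e$ is live at $x$, and write

$$\ddot z_e(\omega')-\ddot z_e(\omega)=\big(H(x')-H(x)\big)[a,a]+H(x')[q,\,a+a'].$$

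For $u\notin W$, every derivative of $z_e$ of order at most three that involves $x_u$ vanishes on the segment from $x$ to $x'$. So the first term is at most $O(k)\sum_{u\in e\cap W}|p_u|\,|a|_e^2$ in absolute value. The second is at most $O(k)\sum_{u\in e\cap W}|q_u|(|a|_e+|a'|_e)$, and it vanishes unless $e$ is also live at $x'$.

The case where $e$ is live at $x'$ is symmetric. If $e$ is live at neither point, the difference is zero. In all cases,

$$|\ddot z_e(\omega')-\ddot z_e(\omega)|\le O(k)\sum_{u\in e\cap W}(G_{eu}+G'_{eu}),$$

where $G_{eu}=\mathbb 1[e\text{ live at }x]\,(|p_u|\,|a|_e^2+|q_u|\,|a|_e)$, and $G'_{eu}$ is the same expression with $x',a'$. By (4) and Cauchy–Schwarz,

$$\sum_{e\ni u}w_{ec}G_{eu}\le M^2|p_u|\ddot S_{uc}+2M|q_u|\sqrt{S_{uc}\ddot S_{uc}}\le q_u^2+M^2(S_{uc}+|p_u|)\ddot S_{uc}.$$

The same bound holds at $\omega'$. Summing over $u\in W$ gives

$$|\ddot Q_c(\omega')-\ddot Q_c(\omega)|\le O(k^3)\big(\Gamma_{(c,+)}(\omega)+\Gamma_{(c,-)}(\omega')\big).\tag{13}$$

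*Step 4: Summation by parts.* The partial sums $s(1)+\dots+s(i)$ lie in $[0,2J]$ and vanish at $i=3J$. Hence every $f:\Omega\to\mathbb R$ satisfies

$$|\mathbb E[s_cf]|\le2J\,\mathbb E\,|f(\omega^{(c,+)})-f(\omega)|.$$

Take $f=\rho\,\ddot Q_c$. Its difference between $\omega$ and $\omega'$ is at most

$$\rho(\omega')\,|\ddot Q_c(\omega')-\ddot Q_c(\omega)|+\vartheta_c|\ddot Q_c(\omega)|.$$

We have $\rho(\omega')\le2\rho(\omega)$ and $\sum_c\vartheta_c|\ddot Q_c|\le\|\ddot{\mathbf Q}\|$. Summing over $c$ and applying (12) and (13),

$$\big|\mathbb E[\rho\langle s,\ddot{\mathbf Q}\rangle]\big|\le O(k^3J)\;\mathbb E\Big[\rho\Big(\|a\|^2+\sum_\nu\Gamma_\nu\Big)\Big].$$

By (11), this is at most $\frac\lambda2\mathbb E[\rho\ddot P_x]$ when $C_1$ is large enough. Thus $\ddot F_\rho\ge\frac\lambda2\mathbb E[\rho\ddot P_x]$. The second claim follows from (11) and $\rho\ge1$. Integrating twice gives (10). □

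Convexity makes every weighted optimal value stable, however large the deleted user's contribution is.

**Lemma 5.2.** *For any neighbors $\mathbf I,\mathbf I'$ and any weighting $\rho$,*

$$|V_\rho(\mathbf I)-V_\rho(\mathbf I')|\le100\,\lambda M^2\,\mathbb E\rho.$$

*Proof.* Let $\mathbf I'$ be $\mathbf I$ without the user $v$. When $x_v=M$, both $z_e$ and $\ell_e$ vanish for every $e\ni v$. So the fields of $\mathbf I$ with $x_v\equiv M$ correspond exactly to the fields of $\mathbf I'$. Their objectives are larger by the constant $\lambda(48M^2+\Theta(M))\mathbb E\rho$. This bounds $V_\rho(\mathbf I)-V_\rho(\mathbf I')$ from above.

Conversely, let $x$ be optimal for $\mathbf I$, and obtain $\bar x$ by setting $x_v\equiv M$. This is a field because each $\ell_e$ is nonincreasing. At $\bar x$, the derivatives of $z_e$ and $\ell_e$ with respect to $x_v$ vanish. So do the derivatives of $P$ with respect to $p_v^\nu$, because $p^\nu_v=0$. Therefore

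$$DF_\rho(\bar x)[x-\bar x]=\lambda\,\mathbb E\big[\rho\,(96M+1)(x_v-M)\big]\ge-100\lambda M^2\,\mathbb E\rho.$$

Now apply (10) at $\bar x$, and use $F_\rho(\bar x)\ge V_\rho(\mathbf I')$. □

### 5.4 The Optimal Field

Lemma 5.2 concerns a different minimizer for each weighting. We will show that $x^*$ alone is nearly optimal for every weighting that depends only on $t$. In this subsection, $p^\nu$ denotes the differences of $x^*$.

**Lemma 5.3.** *If $\mathrm{DS}(\mathbf I)\le1$, then $x^*\equiv0$ and $\widehat{\mathbf Q}_{1,K}(\mathbf I)=\mathbf Q(\mathbf I)$.*

*Proof.* The zero field is feasible and has $P_x\equiv0$, so it minimizes $\mathbb E P_x$. The derivative of $\mathbf Q(x)$ vanishes at $0$. Hence $DF_1(0)[a]\ge0$ for every field $a$, and (10) gives $x^*\equiv0$. Then $h_{x^*}=-\langle s,\mathbf Q(\mathbf I)\rangle$, and we conclude using $\mathbb E[ts^\top]=I_d$. □

**Lemma 5.4.** *If $\Delta(\mathbf I,1)\le K$, then $\mathbb E\sum_\nu\|p^\nu\|^2\le K$.*

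*Proof.* Let $x^0\in X$ minimize $P(\cdot,0)$. Assign $M$ to the users of a smallest deletion set and $0$ to all others. This is a point of $X$ with penalty at most $K(48M^2+M)$. Hence at most $KM^2$ users have $x_u^0>3$.

Let $B$ be the Jacobian of $\mathbf Q(x)$ at $x^0$. Only those users have nonzero columns, and by (4) each column has norm $O(1)$. Thus $\mathbb E\|B^\top s\|^2=2\|B\|_F^2=O(KM^2)$.

By (P1), the constant field $x^0$ minimizes $\mathbb EP_x$. For $a=x^*-x^0$ we therefore have $DF_1(x^0)[a]\ge-\mathbb E\langle B^\top s,a\rangle$. Since $F_1(x^*)\le F_1(x^0)$, inequality (10) gives

$$\frac\lambda2\,\mathbb E\sum_\nu\|p^\nu\|^2\le\mathbb E\big[\langle B^\top s,a\rangle-24\lambda\|a\|^2\big]\le\frac{\mathbb E\|B^\top s\|^2}{96\lambda}.$$

So the expectation on the left is $O(KM^2/\lambda^2)$, which is at most $K$ when $C_1$ is large enough. □

Let $\chi_\nu(\omega)=1$ if the step from $\omega$ to $\omega^\nu$ changes $t$, and let $\chi_\nu(\omega)=0$ otherwise. The steps that change $t$ are those between $\omega_c=2J$ and $\omega_c=2J+1$. The next lemma shows that the variation of $x^*$ dies out exponentially before it reaches them.

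**Lemma 5.5.** *If $\Delta(\mathbf I,1)\le K$, then $\mathbb E\sum_\nu\chi_\nu\|p^\nu\|^2\le1$.*

*Proof.* Fix $c$, and let $\mathcal Y$ be the set of fields that do not depend on $\omega_c$. For any field $x$, let $x^i\in\mathcal Y$ be the field obtained by freezing $\omega_c$ at $i$. Conditioning on $\omega_c$ gives

$$3J\cdot F_1(x)=\sum_{i=1}^{3J}\Big(F_1(x^i)-s(i)\,\mathbb E\,Q_c(x^i)+T_i\Big),\qquad T_i=\lambda\,\mathbb E\big[P_x-P_{x^i}\mid\omega_c=i\big].\tag{14}$$

Here $T_i$ is the extra penalty caused by the two differences in coordinate $c$. It depends only on $x^{i-1},x^i,x^{i+1}$, and it is nonnegative by (P1).

For every $i>J$ we have $s(i)=-1$. So the first two terms of the $i$-th summand equal $\Phi(x^i)$, where

$$\Phi(y)=F_1(y)+\mathbb E\,Q_c(y).$$

By Lemma 5.1, $\ddot\Phi\ge47\lambda\,\mathbb E\|a\|^2$ along segments in $\mathcal Y$. Let $y$ minimize $\Phi$ over $\mathcal Y$. Now take $x=x^*$ and put $\gamma_i=(\mathbb E\|x^i-y\|^2)^{1/2}$. Then

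$$\Phi(x^i)-\Phi(y)\ge12\lambda\gamma_i^2.$$

Fix $i$ with $J\le i<3J$. Build a competing field by replacing $x^j$ with $y$ for all $j>i$. The terms $T_j$ with $j<i$ do not change. By (P1), $T_i$ increases by at most $\frac32\lambda\gamma_i^2$, the new $T_{i+1}$ is at most $\frac32\lambda\gamma_i^2$, and all later $T_j$ become zero. Since $x^*$ is optimal, (14) yields

$$12\lambda\gamma_{i+1}^2\le\sum_{j>i}\big(\Phi(x^j)-\Phi(y)\big)\le3\lambda\gamma_i^2.$$

Thus $\gamma_{i+1}\le\gamma_i/2$.

Write $\pi_{c,i}=(\mathbb E\|x^{i+1}-x^i\|^2)^{1/2}$. By the triangle inequality,

$$\pi_{c,J}\ge\gamma_J-\gamma_{J+1}\ge\gamma_J/2,\qquad \pi_{c,2J}\le\gamma_{2J}+\gamma_{2J+1}\le\tfrac32\,2^{-J}\gamma_J.$$

Hence $\pi_{c,2J}\le3\cdot2^{-J}\pi_{c,J}$. Summing the squares over $c$,

$$\mathbb E\sum_\nu\chi_\nu\|p^\nu\|^2=\frac2{3J}\sum_c\pi_{c,2J}^2\le\frac9{4^J}\cdot\frac2{3J}\sum_c\pi_{c,J}^2\le\frac9{4^J}\,\mathbb E\sum_\nu\|p^\nu\|^2.$$

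By Lemma 5.4 and the choice of $J$, this is at most 1. □

**Lemma 5.6.** *Suppose $\Delta(\mathbf I,1)\le K$, and let $\rho$ be a weighting that is a function of $t(\omega)$. Then*

$$V_\rho(\mathbf I)\le F_\rho(x^*)\le V_\rho(\mathbf I)+\lambda.$$

*Proof.* The first inequality holds by definition. For the second, let $x^*+a$ minimize $F_\rho$, and put $\alpha=(\mathbb E\|a\|^2)^{1/2}$. The constraints on a field are separate for each $\omega$. So $x^*+\tau\rho a$ is a field for small $\tau\ge0$, and therefore $DF_1(x^*)[\rho a]\ge0$.

Compare this derivative with $DF_\rho(x^*)[a]$. The terms that differentiate with respect to $x(\omega)$ agree. For the terms that differentiate with respect to $p^\nu$, use

$$\big((\rho a)(\omega^\nu)-(\rho a)(\omega)\big)-\rho(\omega)\big(a(\omega^\nu)-a(\omega)\big)=\big(\rho(\omega^\nu)-\rho(\omega)\big)\,a(\omega^\nu).$$

The factor $\rho(\omega^\nu)-\rho(\omega)$ has absolute value at most $\chi_\nu\vartheta_c$. By (P2) and Cauchy–Schwarz,

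$$DF_1(x^*)[\rho a]-DF_\rho(x^*)[a]\le3\lambda\Big(\mathbb E\sum_\nu\chi_\nu\|p^\nu\|^2\Big)^{1/2}\Big(\mathbb E\sum_\nu\chi_\nu\vartheta_c^2\,\|a(\omega^\nu)\|^2\Big)^{1/2}.$$

The first square root is at most 1 by Lemma 5.5. For each $c$, the steps that change $t_c$ have distinct destinations, so the second square root is at most $\|\vartheta\|\alpha\le\alpha$. Thus $DF_\rho(x^*)[a]\ge-3\lambda\alpha$, and (10) gives

$$V_\rho(\mathbf I)-F_\rho(x^*)\ge-3\lambda\alpha+24\lambda\alpha^2\ge-\lambda.\qquad\square$$

### 5.5 Sensitivity

Put $L(k,K)=1300\,\lambda M^2=O(k^5\log(2K))$.

**Theorem 5.7.** *Consider $d$ queries of arity at most $k$ with nonnegative weights. For every $r>0$ and every integer $K\ge1$:*

1. *If $\mathrm{DS}(\mathbf I)\le r$, then $\widehat{\mathbf Q}_{r,K}(\mathbf I)=\mathbf Q(\mathbf I)$.*
2. *If $\mathbf I,\mathbf I'$ are neighbors with $\Delta(\mathbf I,r),\Delta(\mathbf I',r)\le K$, then $\|\widehat{\mathbf Q}_{r,K}(\mathbf I)-\widehat{\mathbf Q}_{r,K}(\mathbf I')\|\le L(k,K)\,r$.*

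*Proof.* Take $r=1$. The first claim is Lemma 5.3. For the second, fix a unit vector $\theta$ and set

$$\rho_\pm=1+\tfrac13\big(\pm\langle\theta,t\rangle\big)_+.$$

Both are weightings with $\vartheta_c=|\theta_c|$, and both are functions of $t$. They satisfy $\mathbb E\rho_\pm\le1+\sqrt2/3\le2$ and $\rho_+-\rho_-=\langle\theta,t\rangle/3$. By (9),

$$\langle\theta,\widehat{\mathbf Q}_{1,K}(\mathbf I)\rangle=3\big(F_{\rho_-}(x^*)-F_{\rho_+}(x^*)\big).$$

By Lemma 5.6, this is within $3\lambda$ of $3(V_{\rho_-}(\mathbf I)-V_{\rho_+}(\mathbf I))$. The same holds for $\mathbf I'$. Lemma 5.2 now gives

$$\big|\langle\theta,\widehat{\mathbf Q}_{1,K}(\mathbf I)-\widehat{\mathbf Q}_{1,K}(\mathbf I')\rangle\big|\le6\lambda+1200\lambda M^2\le L(k,K).$$

Since $\theta$ was arbitrary, the claim follows. □

Taking $K=N$ gives a Lipschitz extension in the usual sense. On instances with at most $N$ users, $\widehat{\mathbf Q}_{r,N}$ has *global* sensitivity $O(k^5r\log(2N))$. The next section does not need such a bound $N$.

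## 6 THE MECHANISM

Algorithm 1 selects $r$ by the sparse vector technique, and then releases a noisy upper bound $K$ on the number of deletions. The noise added to the answer depends on $K$ only logarithmically.

**Algorithm 1: Multiple queries of arity at most $k$.**

*Input:* $\mathbf I,\varepsilon,\delta,\beta$.

1. Run SVT with budget $\varepsilon/3$ and threshold $-\frac{18}\varepsilon\ln\frac6\beta$ on the queries $f_i=-\bar\Delta(\mathbf I,2^{i-1})$. If it returns $i$, set $r\leftarrow2^{i-1}$.
2. $\widetilde\Delta\leftarrow\bar\Delta(\mathbf I,r)+\mathrm{Lap}(3/\varepsilon)+\frac3\varepsilon\ln\frac3{\beta\delta}$.
3. $K\leftarrow\max\big(1,\lceil2k(\widetilde\Delta+1)\rceil\big)$.
4. $\sigma\leftarrow12\,r\,L(k,K)\sqrt{\ln(4/\delta)}/\varepsilon$.
5. Return $\widetilde{\mathbf Q}(\mathbf I)=\widehat{\mathbf Q}_{2r,K}(\mathbf I)+\mathcal N(0,\sigma^2I_d)$.

**Theorem 6.1.** *Let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. For any $d$ SJA queries of arity at most $k$ with weights in $\mathbb N$, Algorithm 1 is $(\varepsilon,\delta)$-DP. On every instance, with probability at least $1-\beta$,*

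$$\|\widetilde{\mathbf Q}(\mathbf I)-\mathbf Q(\mathbf I)\|=O\left(k^5\log\Big(\frac k\varepsilon\log\frac{\log\mathrm{DS}}{\beta\delta}\Big)\cdot\frac{\mathrm{DS}}\varepsilon\left(\sqrt{\Big(d+\log\frac1\beta\Big)\log\frac1\delta}+k\log\frac{\log\mathrm{DS}}\beta\right)\right).$$

*Proof.* **Privacy.** By Lemma 3.1 and composition, releasing $(r,K)$ is $(2\varepsilon/3,0)$-DP. Fix neighbors $\mathbf I,\mathbf I'$. Call $(r,K)$ *safe* if $K\ge2k(\bar\Delta(\mathbf I,r)+1)$. On input $\mathbf I$, the Laplace tail bound shows that the pair is unsafe with probability at most $\delta/2$.

For a safe pair, Lemma 3.1 gives $\Delta(\mathbf I,2r),\Delta(\mathbf I',2r)\le K$. By Theorem 5.7 and Lemma 3.2, the two output distributions given $(r,K)$ then satisfy the $(\varepsilon/3,\delta/2)$-DP inequality. So for every event $O$,

$$\Pr[\widetilde{\mathbf Q}(\mathbf I)\in O]\le\frac\delta2+\sum_{(r,K)\text{ safe}}\Pr_{\mathbf I}[r,K]\Big(e^{\varepsilon/3}\Pr[\widetilde{\mathbf Q}(\mathbf I')\in O\mid r,K]+\frac\delta2\Big)\le e^\varepsilon\Pr[\widetilde{\mathbf Q}(\mathbf I')\in O]+\delta.$$

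**Utility.** We have $f_j=0$ for $j=\lceil\log\mathrm{DS}\rceil+1$. By Lemma 3.3, with probability at least $1-\beta/3$,

$$r\le2\,\mathrm{DS},\qquad\bar\Delta(\mathbf I,r)=O\Big(\frac1\varepsilon\log\frac{\log\mathrm{DS}}\beta\Big).$$

With probability at least $1-\beta/3$, the Laplace noise has absolute value at most $\frac3\varepsilon\ln\frac3\beta$. When both events hold, $(r,K)$ is safe and $K=O\big(\frac k\varepsilon\log\frac{\log\mathrm{DS}}{\beta\delta}\big)$.

To bound the bias, delete at most $2k\bar\Delta(\mathbf I,r)$ users, one at a time, to reach an instance with downward sensitivity at most $2r$. On that instance $\widehat{\mathbf Q}_{2r,K}$ equals $\mathbf Q$. Every instance along the way has $\Delta(\cdot,2r)\le K$. So each deletion changes $\widehat{\mathbf Q}_{2r,K}$ by at most $2rL(k,K)$, and changes $\mathbf Q$ by at most $\mathrm{DS}$. Therefore

$$\|\widehat{\mathbf Q}_{2r,K}(\mathbf I)-\mathbf Q(\mathbf I)\|\le2k\,\bar\Delta(\mathbf I,r)\,\big(2rL(k,K)+\mathrm{DS}\big).$$

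Finally, with probability at least $1-\beta/3$, the Gaussian noise has norm at most $\sigma\big(\sqrt d+\sqrt{2\ln(3/\beta)}\big)$. Adding the bias and the noise gives the stated bound. □

**Computation.** As in [5], we treat convex programs as solved exactly. Line 1 solves the same programs as [5]. Line 5 solves one strongly convex program with $|U|\,(3J)^d$ variables, where $J=O(\log 2K)$.

We leave two questions open: whether the error of Theorem 6.1 can be achieved in time polynomial in $d$, and whether the factor $\log\kappa$ is necessary for constant arity.
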